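# Label Savings under Noise: A Characterization of Universal Activizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic goal of active learning is to match the accuracy of a given passive learner with a vanishing fraction of its labels. A procedure that does this for every passive learner is called a *universal activizer*. One is known to exist for every VC class when the labels are noise-free or uniformly noisy. In this paper, we determine for every measurable concept class whether one exists under the standard non-uniform noise models. Under bounded (Massart) noise, it exists if and only if the domain is countable or the class has no infinite star tree. Under Tsybakov, benign, or agnostic noise, it exists if and only if the class has no infinite Littlestone tree. In all remaining cases, no constant fraction of the labels can be saved in general. For the hard classes under bounded noise, we also show that the best achievable ratio of active to passive labels equals the non-atomic mass allowed in the marginal distribution.

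## 1 Introduction

In many applications of classification, such as medical diagnosis and document review, unlabeled examples are plentiful and labels are expensive. Active learning reduces the cost by choosing which examples to label. A practitioner, however, often already has a passive learner that works well on the problem at hand, perhaps far better than its worst-case bound suggests. Switching is then attractive only if the active method needs fewer labels than *this* learner on *this* distribution.

In this paper, we study such guarantees in the framework of *activized learning* (Hanneke, 2012). A universal activizer transforms any passive learner into an active one with asymptotically smaller label complexity on every nontrivial distribution. For VC classes without noise, Balcan et al. (2010) obtained such a transformation when the marginal distribution is known, and Hanneke (2012) removed that assumption. Yang and Hanneke (2013) extended it to uniform classification noise. On the negative side, Hanneke (2012, Section 6.2) showed that thresholds have no universal activizer in the agnostic case. Another line of work proves minimax gains under noise (Castro and Nowak, 2008; Hanneke and Yang, 2015; Hanneke, 2025), but it does not compare with a given learner on a given distribution.

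These results leave open which classes admit an activizer under bounded, Tsybakov, or arbitrary noise. They also leave open how much can be saved when no activizer exists. Hanneke's counterexample uses a passive learner that extracts information about the target from the noise itself. Our key observation is that such information can be planted in *every* class that is not already easy, in a form that adaptive queries cannot read any faster. We write the target into the noise rates as a random code. Random sampling then attains the capacity of the resulting channel. Active querying amounts to feedback, which increases neither capacity (Shannon, 1956) nor the error exponent for two hypotheses (Hayashi, 2009).

Our analysis builds on the theory of universal learning rates. Infinite Littlestone trees and the use of Gale–Stewart games come from Bousquet et al. (2021), and the agnostic passive rates from Hanneke and Moran (2026). Star trees and their game were introduced by Hanneke et al. (2024) for noise-free active learning. We also follow them in giving the deep levels of a tree too little mass to appear in the unlabeled data. The main difference is that a lower bound on rates does not suffice here. We need a single passive learner that keeps up with every active learner, including the leading constant.

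Our main contribution is a characterization of universal activizers under noise, together with the optimal label ratio. After the definitions in Section 2, we state it in Section 3 and derive it from one lower bound and two algorithms. In Section 4, we show that the hard passive learner can be chosen minimax optimal. Section 5 applies the results to singletons, thresholds, and halfplanes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be an instance space and $\mathcal C$ a nonempty class of classifiers $\mathcal X\to\{0,1\}$. We do not require finite VC dimension, only the usual measurability condition (Bousquet et al., 2021).

**Assumption 1.** The space $\mathcal X$ is Polish, and $\mathcal C=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\eta(x)=P(Y=1\mid X=x)$ and $f^\star=\mathbf 1\{\eta>1/2\}$. The error and excess error of a classifier are
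$$\operatorname{er}(h)=P(h(X)\ne Y),\qquad \operatorname{exc}(h)=\operatorname{er}(h)-\inf_{g\in\mathcal C}\operatorname{er}(g).$$
The *non-atomic mass* of $P$ is $\kappa(P)=1-\sum_xP(X=x)$. We consider four nested noise models:

- *Agnostic:* all distributions.
- *Benign:* $\inf_{g\in\mathcal C}\operatorname{er}(g)=\operatorname{er}(f^\star)$.
- *Tsybakov with exponent $\alpha>0$:* benign, and $P(|2\eta(X)-1|\le s)=O(s^\alpha)$ as $s\to0$.
- *Bounded:* benign, and $|2\eta(X)-1|\ge\gamma$ almost surely, for some unknown $\gamma>0$.

As is customary in universal learning, the infimum need not be attained. Under bounded noise, every classifier satisfies
$$\gamma\,P(h\ne f^\star)\le\operatorname{exc}(h)\le P(h\ne f^\star).\tag{1}$$

A *passive learner* maps $m$ i.i.d. labeled examples to a classifier. An *active learner* with budget $n$ reads the points of an i.i.d. sequence, adaptively requests at most $n$ of their labels, and returns a classifier. It may read any number of unlabeled points, but must halt almost surely under every distribution. Learners are universally measurable and may be randomized. The *label complexity* $\Lambda_A(\varepsilon,P)$ is the least $n$ such that $A$ has expected excess error at most $\varepsilon$ for all budgets, or sample sizes, $n'\ge n$.

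A *star* of size $k$ is a labeled tuple $(x_1,y_1),\dots,(x_k,y_k)$. Its $i$-th *pattern* is obtained by flipping $y_i$. We use two kinds of trees:

- In an *infinite star tree*, each node at depth $d\ge0$ carries a star of size $d+3$ and has one child per pattern. (Starting at size 3 does not affect existence.)
- In an *infinite Littlestone tree*, each node carries one point and has one child per label.

A classifier *realizes* a node if it agrees with all patterns or labels on the path to that node. The class $\mathcal C$ *has* the tree if every node is realized by a member of $\mathcal C$.

Finally, $\operatorname{se}(n)$ denotes any quantity that is at most $\exp(-n^a)$ for some $a>0$ and all large $n$. Both $a$ and the threshold may depend on $P$.

## 3 Label Saving Model

In this section, we quantify the savings that a reduction can guarantee and determine their optimal value. A passive learner with polylogarithmic label complexity leaves little to improve. Following Hanneke (2012), we therefore call a finite-valued function $\Lambda(\varepsilon)$ *nontrivial* if $\Lambda(\varepsilon)/\ln^k(1/\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $k$.

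**Definition 1 (Label Ratio).** A meta-algorithm maps each passive learner $A_p$ to an active learner $A$. It *achieves ratio $r$* on a family $\mathbb D$ if, for every $A_p$, every $P\in\mathbb D$, and every nontrivial $\Lambda\ge\Lambda_{A_p}(\cdot,P)$, there is $c\ge1$ such that
$$\limsup_{\varepsilon\to0}\frac{\Lambda_A(c\varepsilon,P)}{\Lambda(\varepsilon)}\le r .$$
The *optimal ratio* is the infimum of the achievable $r$. A *universal activizer* is a meta-algorithm that achieves ratio $0$.

Running $A_p$ unchanged achieves ratio 1. An optimal ratio of 1 thus means that no saving can be guaranteed.

### 3.1 Characterization

The following theorem is our main result.

**Theorem 1.** *Let $\mathcal C$ satisfy Assumption 1.*

*(a) Under bounded noise, a universal activizer exists if and only if $\mathcal X$ is countable or $\mathcal C$ has no infinite star tree. Otherwise, for every $\kappa\in[0,1]$, the optimal ratio on the bounded-noise distributions with $\kappa(P)\le\kappa$ is exactly $\kappa$. In particular, it is 1 on the whole model.*

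*(b) Under Tsybakov noise with any exponent, under benign noise, and in the agnostic case, a universal activizer exists if and only if $\mathcal C$ has no infinite Littlestone tree. Otherwise, the optimal ratio is 1.*

*Proof.* All lower bounds follow from Theorem 2 below, by taking $\rho=\kappa$ or letting $\rho\to1$.

A learner with expected excess error $\operatorname{se}(n)$ has polylogarithmic label complexity, so using it in place of every $A_p$ achieves ratio 0. The upper bounds in (a) therefore follow from Theorems 3 and 4, since $\kappa(P)=0$ on a countable domain.

For (b), we use the near-exponential upper bound of Hanneke and Moran (2026). If $\mathcal C$ has no infinite Littlestone tree, it gives a passive learner whose expected excess error, for every $P$, is at most $C_P\exp(-c_P\sqrt n)$ with constants $C_P,c_P>0$. ∎

On an uncountable domain, a universal activizer for one of the four models thus exists only when there is one that ignores the passive learner.

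### 3.2 Lower Bound

The next theorem allows the active learner to be designed with full knowledge of the passive one.

**Theorem 2.** *Fix $\rho\in(0,1)$ and $b\in(0,1/2)$. Suppose that one of the following holds:*

- *(S) $\mathcal X$ is uncountable and $\mathcal C$ has an infinite star tree;*
- *(L) $\mathcal C$ has an infinite Littlestone tree.*

*Then there are a passive learner $A_p$ with outputs in $\mathcal C$ and a family $\mathcal P$ such that $\Lambda_{A_p}(\cdot,P)$ is nontrivial for all $P\in\mathcal P$, and for every active learner $A$, some $P\in\mathcal P$ satisfies*
$$\limsup_{\varepsilon\to0}\frac{\Lambda_A(c\varepsilon,P)}{\Lambda_{A_p}(\varepsilon,P)}\ge\rho\qquad\text{for all }c\ge1 .$$
*In case (S), every $P\in\mathcal P$ has bounded noise with noise rates at most $b$, and $\kappa(P)=\rho$. In case (L), every $P\in\mathcal P$ is discrete and has Tsybakov noise with every exponent.*

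The proof is given in Appendix B.

### 3.3 Classes without Star Trees

When the obstruction in case (S) is absent, there is a fast active learner.

**Theorem 3.** *If $\mathcal C$ has no infinite star tree, there is an active learner whose expected excess error is $\operatorname{se}(n)$ for every distribution with bounded noise.*

The proof is given in Appendix C.

### 3.4 Simulation Algorithm

Under bounded noise, the labels that a passive learner spends on atoms can be saved, whatever the class. Algorithm 1 guesses how many labels at each heavy atom are positive and runs $A_p$ on each guess. A tournament (Appendix A) then chooses among the outputs. Supplying $A_p$ with synthetic noise and selecting afterwards follows Yang and Hanneke (2013).

> **Algorithm 1: Simulation of a passive learner**
>
> **Input:** passive learner $A_p$, sample size $m$, and $\lambda\in(0,1)$.
>
> 1. Draw $m$ points and sort their distinct values by decreasing frequency. Let $S$ be the shortest initial segment with total frequency at least $1-\lambda$. Set $a=1/(10|S|)$.
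> 2. Draw $m$ new points. For each $x\in S$, request the labels of $\lceil m^{1-a}\rceil$ occurrences of $x$, and let $\hat\eta(x)$ be their mean. Abort if there are too few.
> 3. Draw $m$ new points and request the labels of those outside $S$. Let $N_x$ count the occurrences of $x\in S$.
> 4. Independently for each $x\in S$, choose $J_x$ in one of three equally likely ways: $0$; $N_x$; or a uniform integer in the *window* $\{j\in[0,N_x]:|j-N_x\hat\eta(x)|\le m^{1/2+a}\}$. Label a uniformly random set of $J_x$ occurrences by 1 and the others by 0. Run $A_p$ on the completed sample.
>
> **Output:** the classifiers from $\lceil m^{1/5}\rceil$ independent repetitions of Step 4.

**Theorem 4.** *For every class and all $0\le\kappa<r\le1$, some meta-algorithm achieves ratio $r$ on the bounded-noise distributions with $\kappa(P)\le\kappa$. Some meta-algorithm achieves ratio $0$ on those with $\kappa(P)=0$. In both cases, $c=5$ suffices.*

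The proof is given in Appendix D. Case (L) of Theorem 2 shows that bounded noise cannot be relaxed to Tsybakov noise here.

## 4 Minimax-Optimal Passive Learners

Hanneke (2012, Section 6.3) points out that the passive learner in his counterexample has a suboptimal worst-case rate, and asks whether more reasonable learners can be activized. The next proposition shows that worst-case optimality does not help, for any of the hard VC classes.

**Proposition 5.** *If $\mathcal C$ has VC dimension $d<\infty$, the learner $A_p$ in Theorem 2 can be chosen to have expected excess error $O(\sqrt{d/m})$ uniformly over all distributions.*

The proof is given in Appendix E. The learner is an approximate empirical risk minimizer. The proposition does not address Conjecture 23 of Hanneke (2012), which concerns exact minimizers.

## 5 Illustrative Examples

Three familiar classes exhibit the three possible behaviors. The table lists their optimal ratios. Its first column is due to Hanneke (2012) and Yang and Hanneke (2013).

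| Class | No noise or uniform noise | Bounded | Tsybakov, benign, agnostic |
|---|---|---|---|
| Singletons on $\mathbb R$ | 0 | 0 | 0 |
| Thresholds on $\mathbb R$ | 0 | 0 | 1 |
| Halfplanes in $\mathbb R^2$ | 0 | 1 | 1 |

### 5.1 Singletons and Thresholds

One positive label determines a singleton, so singletons have no infinite Littlestone tree. Thresholds have one, by bisection. Their labelings of any finite set form a chain, and a chain cannot contain three labelings at pairwise Hamming distance 2. Hence thresholds have no infinite star tree.

### 5.2 Halfplanes

Consider the classifiers $\mathbf 1\{x_2>ux_1+w\}$. Let $U$ be an open set of parameters containing $(u,w)$, and take the points $(j,\;uj+w-\delta j^2)$ for $j=1,\dots,k$. The parameter $(u-2\delta i,\;w+\delta i^2-\delta/2)$ labels point $j$ by 1 exactly when $(j-i)^2<1/2$, that is, when $j=i$.

For small $\delta>0$, all these parameters lie in $U$. Each has an open neighborhood, with closure in $U$, on which the labels are unchanged. Repeating the construction in each neighborhood gives an infinite star tree.

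We may start from $U=(-1,1)^2$ and use $\{0\}\times[-3,-2]$ as the set $R$ in Appendix B. By compactness, every branch is then realized by a single halfplane. The lower bound for halfplanes therefore holds even if the Bayes classifier must belong to the class.

## 6 Conclusion

In this paper, we characterized the concept classes that admit universal activizers under bounded, Tsybakov, benign, and agnostic noise. In each model the optimal label ratio is either 0 or 1. Under bounded noise, the non-atomic mass of the marginal interpolates between these values. Our results concern labels only, and our algorithms read exponentially many unlabeled points. Future work includes characterizing the classes that admit activizers **1)** when the marginal is known exactly, since our lower bound uses that the learner reads finitely many points, and **2)** when the Bayes classifier must lie in the class itself, rather than in its closure.

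## Appendix A: Selecting a Classifier

Both algorithms use the following variant of the ActiveSelect procedure of Hanneke (2012). Throughout, a procedure that aborts, or is about to exceed its label budget, returns an arbitrary classifier.

**Lemma 6.** *Given a list of at most $n^{0.3}$ classifiers, one can use at most $n^{0.9}$ labels to choose $\hat h$ such that, under bounded noise,*
$$\mathbb E\operatorname{exc}(\hat h)\le2\min_{h\text{ in the list}}\operatorname{exc}(h)+\operatorname{se}(n).$$
*The last term does not depend on the list.*

*Proof.* Let $\ell=\lceil n^{0.3}\rceil$ and $\tau=n^{-0.1}$. For each pair $h,h'$, draw $4^n$ new points. If at least $\ell$ lie in $D=\{h\ne h'\}$, request the labels of the first $\ell$. Eliminate a member of the pair if it errs on more than a $1/2+\tau$ fraction of them. Return any classifier that is never eliminated, and abort if there is none.

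By the Chernoff and Hoeffding bounds, with probability $1-\operatorname{se}(n)$ every pair with $P(D)\ge2^{-n}$ is tested, and every observed fraction is within $\tau$ of its mean. Assume this event. We have
$$\operatorname{er}(h)-\operatorname{er}(h')=P(D)\big(2P(h(X)\ne Y\mid X\in D)-1\big),$$
so a best classifier $h^\circ$ in the list is never eliminated.

For the pair $\hat h,h^\circ$, either $P(D)<2^{-n}$, or by (1),
$$\operatorname{exc}(\hat h)-\operatorname{exc}(h^\circ)\le4\tau P(D)\le\frac{4\tau}{\gamma}\big(\operatorname{exc}(\hat h)+\operatorname{exc}(h^\circ)\big).$$
The claim follows once $4\tau/\gamma\le1/3$. ∎

## Appendix B: Proof of Theorem 2

### B.1 A Set That Carries the Code

We first find a large set on which the correct labels say nothing about the branch of the tree. The lemma is a tree analogue of results on sequences of Borel sets (Laczkovich, 1977). A node counts as its own descendant.

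**Lemma 7.** *In case (S), there are a node $v_0$, a label $y_R$, and an uncountable Borel set $R$ such that every descendant of $v_0$ is realized by a member of $\mathcal C$ that equals $y_R$ on all of $R$.*

*Proof.* Choose $h_v\in\mathcal C$ realizing each node $v$. It also realizes all ancestors of $v$. There are countably many nodes, so some finer Polish topology with the same Borel sets makes every $h_v$ continuous (Kechris, 1995, Section 13.A). In that topology, the uncountable space $\mathcal X$ contains a Cantor set $K$. Below, "clopen" is relative to $K$.

Suppose there are a node $v_0$ and a nonempty clopen $U$ such that every descendant of $v_0$ has a descendant $w$ with $h_w\equiv1$ on $U$. Then take $R=U$ and $y_R=1$.

Otherwise, for every node $v$ and nonempty clopen $U$, there is a descendant $v'$ of $v$ such that $h_w$ has a zero in $U$ for *all* descendants $w$ of $v'$. Apply this successively to finitely many nonempty clopen sets. We find that every node has a descendant $w$ for which $h_w$ vanishes on a nonempty clopen subset of each of them.

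Enumerate the nodes as $u_1,u_2,\dots$ and start with the collection $\{K\}$. At step $j$, choose such a descendant $w$ of $u_j$ for the current collection. Replace each set of the collection by two disjoint nonempty clopen subsets on which $h_w$ vanishes.

Let $R$ be the intersection, over all steps, of the union of the collection. By compactness, each of the uncountably many nested chains contributes a different point to $R$. The claim holds with $y_R=0$ and $v_0$ the root. ∎

In case (S), identify $R$ with $\{-1,1\}^{\mathbb N}$ by a Borel isomorphism, and let $\mu$ be the fair-coin measure on $R$. In case (L), let $R$ consist of the point at the root, let $\mu$ be the point mass on it, and let $v_0$ be the child with label $y_R=0$.

In both cases, let $x_0$ be a point carried by $v_0$, and fix a child $v_1$ of $v_0$. This child assigns some label $y_0$ to $x_0$. Another child provides $h_{\rm bad}\in\mathcal C$ with $h_{\rm bad}(x_0)\ne y_0$. From now on, for each descendant $v$ of $v_1$, let $h_v\in\mathcal C$ realize $v$ and equal $y_R$ on $R$.

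Every point of a node receives both labels among that node's children. Points along a branch below $v_0$ therefore lie outside $R$ and differ from the points of earlier nodes. The points within a star are also distinct, because all of its three or more patterns are realized.

### B.2 The Distributions

Let $N_1$ be a sufficiently large integer, depending on $\rho$ and $b$, and let $N_{t+1}=2^{N_t}$. For each *scale* $t\ge1$, put
$$\beta_t=1/N_t,\qquad L_t=\ln^2N_t,\qquad \zeta_t=L_t^{-1/4},\qquad p_t=e^{-2L_t},$$
$$m_t=\Big\lceil\frac{(1+\zeta_t)\,2L_t}{\rho\beta_t^2}\Big\rceil,\qquad n_t=\Big\lfloor\frac{(1-\zeta_t)\,2L_t}{\beta_t^2}\Big\rfloor .$$
Then $n_t/m_t\to\rho$. Each scale has a message set $I_t$ and functions $s_{t,i}:R\to\{-1,1\}$ for $i\in I_t$:

- In case (S), $I_t=\{1,\dots,\lceil e^{L_t}\rceil\}$, and the $s_{t,i}$ are distinct coordinates of $\{-1,1\}^{\mathbb N}$.
- In case (L), $I_t=\{-1,1\}$ and $s_{t,i}\equiv i$.

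Set $s_{t,0}\equiv0$. For $i\in I_t$, the integral $\int s_{t,i}s_{t,j}\,d\mu$ is 1 if $j=i$, and at most 0 otherwise.

A *word* is a sequence $\omega$ with $\omega_t\in I_t\cup\{0\}$. It defines a walk down the tree from $v_1$. If $\omega_t=0$, nothing happens at scale $t$. Otherwise:

- In case (S), descend through first children until the current star has at least $|I_t|$ points. Its first $|I_t|$ points are the *scale-$t$ points*. Move to child $\omega_t$.
- In case (L), the point of the current node is the only scale-$t$ point. Move to the child with label $(1+\omega_t)/2$.

The chosen child specifies the *correct* labels of the scale-$t$ points.

The marginal of $P_\omega$ consists of $\rho\mu$ on $R$, mass $p_t$ on each scale-$t$ point, and the remaining mass, at least $(1-\rho)/2$, on $x_0$. The label of $x_0$ is always $y_0$. A scale-$t$ point receives its correct label with probability 1 in case (S), and $(1+N_t^{-3})/2$ in case (L).

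On $R$, the label differs from $y_R$ with probability $\varphi(x)=\lim_t\varphi_t(x)$, where
$$\varphi_0=b/2,\qquad \varphi_t=\varphi_{t-1}+\beta_t\sigma_{t-1}s_{t,\omega_t},\qquad \sigma_t=\sqrt{\varphi_t(1-\varphi_t)} .$$
For large $N_1$, all $\varphi_t$ take values in $[b/4,3b/4]$. Let $\mathcal P$ consist of all $P_\omega$.

The classifiers $h_v$ along the walk agree with $f^\star$ on $R$, on $x_0$, and on all scales already passed. Hence $P_\omega$ is benign. In case (S), its noise rates are at most $b$ and $\kappa(P_\omega)=\rho$. In case (L), for $s<1-2b$,
$$P_\omega(|2\eta-1|\le s)\le\sum_{t:\,N_t^{-3}\le s}N_t^{-2\ln N_t}=O(s^\alpha)\quad\text{for every }\alpha .$$

In the rest of this appendix, constants depend only on $\rho$ and $b$, and limits are taken as $t\to\infty$, uniformly in the word. If $\omega$ and $\omega'$ agree before scale $t$, then
$$\operatorname{TV}(P_\omega,P_{\omega'})=O(1/N_t).\tag{2}$$

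Let $g_t$ be the excess error caused by misclassifying one scale-$t$ point, and define a reference probability $\delta_t$:
$$(g_t,\delta_t)=(p_t,\;1)\ \text{ in case (S)},\qquad (g_t,\delta_t)=(p_tN_t^{-3},\;e^{-L_t})\ \text{ in case (L)}.$$
Call a quantity *negligible* if it is $o(\delta_tg_t)$. Since $\delta_tg_t\ge e^{-4L_t}$, the quantities $m_t/N_{t+1}$, $e^{-N_t}$, and $\exp(-\ln^3N_t)$ are negligible.

Finally, define the standardized residual
$$\xi_t(x,y)=\frac{\mathbf 1\{y\ne y_R\}-\varphi_{t-1}(x)}{\sigma_{t-1}(x)}\quad(x\in R),$$
and extend $\xi_t$ and $s_{t,i}$ by zero outside $R$. The residual is bounded by a constant and depends on $\omega$ only through $\omega_1,\dots,\omega_{t-1}$.

### B.3 The Passive Learner

Given $m\in[m_t,m_{t+1})$ examples, the learner uses the first $m_t$ to decode the scales $u=1,\dots,t$ in order. It forms $\xi_u$ from the entries already decoded and computes
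$$T_{u,i}=\frac1{m_t}\sum_{k\le m_t}\xi_u(X_k,Y_k)\,s_{u,i}(X_k),\qquad i\in I_u .$$
It lets $\hat\omega_u$ be a maximizing $i$. As an exception, it sets $\hat\omega_u=0$ if $u<t$ and the maximum is below $\rho\beta_u/2$.

The *decoded classifier* is $h_v$, where $v$ is the node reached by $\hat\omega_1,\dots,\hat\omega_t$. For $m<m_1$, take $v=v_1$. The learner $A_p$ returns $h_{\rm bad}$ with probability $\exp(-\ln^3m)$, and the decoded classifier otherwise. This last step serves only to ensure nontriviality.

**Lemma 8.** *There are positive $\varepsilon_t=o(\delta_tg_t)$ with $\Lambda_{A_p}(\varepsilon_t,P_\omega)\le m_t$ for all $t$ and $\omega$. Moreover, $\Lambda_{A_p}(\cdot,P_\omega)$ is nontrivial.*

*Proof.* Up to the first decoding error, the scores equal those computed from the true prefix, so we analyze the latter.

*Earlier scales.* For $u<t$,
$$\mathbb ET_{u,i}=\rho\beta_u\int s_{u,i}s_{u,\omega_u}\,d\mu+O(\beta_{u+1}).$$
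For large $N_1$, the last term is smaller than $\rho\beta_u/4$ in absolute value. A decoding error thus requires some score to deviate from its mean by $\rho\beta_u/4$. For large $t$ there are at most $N_t$ such scores, while $m_t\ge N_t^2$ and $\beta_u\ge1/\log_2N_t$. By Hoeffding's inequality, an error before scale $t$ has probability at most $e^{-N_t}$, which is negligible.

*Scale $t$.* Suppose $\omega_t\ne0$. By (2), setting all later entries to 0 changes probabilities by a negligible amount, so assume they are 0. Each summand of $T_{t,i}$ is then bounded, has mean $\rho\beta_t\int s_{t,i}s_{t,\omega_t}d\mu$, and has second moment $\rho(1+O(\beta_t))$.

Since $\beta_tL_t\to0$, Bernstein's inequality gives, for $a\in(0,1]$, either sign, and large $t$,
$$\Pr\big(\pm(T_{t,i}-\mathbb ET_{t,i})\ge a\rho\beta_t\big)\le\exp\Big(-\frac{a^2m_t\rho\beta_t^2}{2(1+O(\beta_t))}\Big)\le2e^{-a^2(1+\zeta_t)L_t}.$$
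In case (S), compare all scores with $(1-\zeta_t/4)\rho\beta_t$. The probability of an error is at most
$$2e^{-\zeta_t^2L_t/16}+2|I_t|\,e^{-(1-\zeta_t/4)^2(1+\zeta_t)L_t}=o(1).$$
In case (L), an error requires $T_{t,\omega_t}\le0$, which has probability at most $2e^{-(1+\zeta_t)L_t}$. In both cases the probability is $o(\delta_t)$.

*Excess error.* An error at scale $t$ alone misclassifies at most two scale-$t$ points. If $\omega_t=0$, there are no such points. The mass of later scales and the probability of returning $h_{\rm bad}$ are negligible. The expected excess error is therefore $o(\delta_tg_t)$ on $[m_t,m_{t+1})$. As $\delta_tg_t$ decreases, its supremum $\varepsilon_t$ over all $m\ge m_t$ and all words is also $o(\delta_tg_t)$.

In particular, the label complexity is finite. The expected excess error is always at least $\frac{1-\rho}2\exp(-\ln^3m)$, so the label complexity is nontrivial. ∎

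### B.4 Active Learners at One Scale

Fix $\omega_1,\dots,\omega_{t-1}$. For $i\in I_t$, let $P_i$ be the distribution of the word $(\omega_1,\dots,\omega_{t-1},i,0,0,\dots)$. All $P_i$ have the same marginal.

**Lemma 9.** *For all large $t$, every prefix, and every active learner with budget $n_t$, there is $i\in I_t$ such that, under $P_i$, the output misclassifies a scale-$t$ point with probability at least $\delta_t/4$.*

*Proof.* We drop the subscript $t$ from the parameters and assume that no example is queried twice. We use two auxiliary distributions:

- $P_i'$ agrees with $P_i$ except at the scale-$t$ points. There it uses the unflipped labels of the star in case (S), and fair coins in case (L).
- $Q$ agrees with $P_i'$ except that its noise rate on $R$ is $\varphi_{t-1}$. It does not depend on $i$.

The unlabeled points and the learner's randomness have the same law under all these distributions. Checking the two labels separately shows that the likelihood ratio of a run under $P_i'$ to a run under $Q$ is
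$$W_i=\prod_{\text{queried }(x,y)}\big(1+\beta\,\xi(x,y)\,s_i(x)\big).$$

Condition on the past and on a queried point $x\in R$. Under $Q$, the residual has mean 0 and second moment 1. Under $P_i'$, it has mean $\beta s_i(x)$ and second moment $1+O(\beta)$. By Taylor expansion, the logarithm of the corresponding factor has conditional mean $-\beta^2/2+O(\beta^3)$ under $Q$, and $\beta^2/2+O(\beta^3)$ under $P_i'$. Its conditional variance is $O(\beta^2)$. Queries outside $R$ contribute nothing.

Under either law, $\ln W_i$ is therefore a martingale of variance $O(L)$ plus a term of absolute value at most $(1-\zeta)L+o(1)$. By Chebyshev's inequality, under both $Q$ and $P_i'$,
$$\Pr\big(|\ln W_i|>(1-\zeta/2)L\big)=O\big(1/(\zeta^2L)\big)=o(1).\tag{3}$$

*Case (S).* Let $E_i$ be the event that the output follows pattern $i$ on the scale-$t$ points. Let $G_i$ be the event that $E_i$ occurs or that a copy of the $i$-th point is queried. Runs under $P_i$ and $P_i'$ can be coupled to coincide until such a query, so $P_i(E_i)\le P_i'(G_i)$.

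In any run, at most $n+1$ of the events $G_i$ occur. By (3),
$$\frac1{|I|}\sum_iP_i(E_i)\le o(1)+\frac{e^{(1-\zeta/2)L}}{|I|}\sum_iQ(G_i)\le o(1)+(n+1)e^{-\zeta L/2}.$$
This tends to 0, because $\zeta L=\ln^{3/2}N$ and $n\le2N^2\ln^2N$. Some $i$ therefore has $P_i(E_i)\le3/4$.

*Case (L).* Let $F_i$ be the event that the output's label at the scale-$t$ point is incorrect for $P_i$. The two events are complementary, so $Q(F_i)\ge1/2$ for some $i$. The likelihood ratio of a run under $P_i$ to one under $Q$ is at least $(1-N^{-3})^nW_i=(1-o(1))W_i$. By (3),
$$P_i(F_i)\ge(1/2-o(1))\,e^{-(1-\zeta/2)L}\ge\delta/4.\qquad∎$$

### B.5 Combining the Scales

Fix an active learner $A$. We construct a word with nonzero entries at scales $t_1<t_2<\cdots$, where $t_1$ is large enough for Lemma 9.

Given $t=t_j$ and the earlier entries, choose $\omega_t=i$ by Lemma 9. The learner halts almost surely. Hence there is an integer $U$ such that, with budget $n_t$ and under $P_i$, it reads more than $U$ points with probability at most $\delta_t/16$.

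By (2), we can choose $t_{j+1}$ so large that $U\cdot\operatorname{TV}(P_i,P_\omega)\le\delta_t/16$ for every continuation that is zero strictly between $t_j$ and $t_{j+1}$.

Let $\omega$ be the resulting word. The event that $A$ reads at most $U$ points and misclassifies a scale-$t$ point depends only on the first $U$ labeled examples and on the learner's randomness. Its probability under $P_\omega$ is therefore at least $\delta_t/8$.

For every $t=t_j$, the expected excess error of $A$ with budget $n_t$ is thus at least $\delta_tg_t/8$. For any fixed $c$, this exceeds $c\varepsilon_t$ when $j$ is large. Together with Lemma 8,
$$\frac{\Lambda_A(c\varepsilon_t,P_\omega)}{\Lambda_{A_p}(\varepsilon_t,P_\omega)}\ge\frac{n_t}{m_t}\longrightarrow\rho\qquad\text{along }t=t_j .\qquad∎$$

## Appendix C: Proof of Theorem 3

### C.1 Forbidden Patterns

Consider the following game. In round $d=0,1,\dots$, an adversary presents a star of size $d+3$, and the player picks one of its patterns. The player wins if, after finitely many rounds, no member of $\mathcal C$ agrees with all the picked patterns. A winning strategy for the adversary would give an infinite star tree.

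We use the following result of Bousquet et al. (2021, Appendices A and B). Suppose the adversary moves in Polish spaces, the player moves in countable sets, and the player's winning set is coanalytic and finitely decidable. If the adversary has no winning strategy, then the player has a universally measurable one.

By Assumption 1, consistency with some member of $\mathcal C$ is an analytic condition, so the result applies. Fix such a strategy.

A *position* is a finite sequence of moves of the adversary. Fix a position, and let $k$ be the size of the next star. A labeled $k$-tuple is *forbidden* if the strategy picks it in response to some next star. Only $k$ stars need to be checked. A labeled sequence is *admissible* if no $k$ of its entries, in any order, form a forbidden tuple.

Every star of size $k$ has a forbidden pattern. This has two consequences:

- **(i)** In any labeled sequence, fewer than $k$ of the single-label flips produce an admissible sequence.
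- **(ii)** The admissible labelings of $\ell$ points shatter no $k$ indices. By Sauer's lemma, there are at most $(\ell+1)^k$ of them.

Call the position *good* if $k$ i.i.d. points labeled by $f^\star$ are almost surely not forbidden.

**Lemma 10.** *For every $P$ with bounded noise, there is $T$ such that, with probability at least $1/2$, some good position with at most $T$ moves uses only points from $X_1,\dots,X_T$.*

*Proof.* Consider an infinite i.i.d. sequence. By (1), $\inf_{h\in\mathcal C}P(h\ne f^\star)=0$. Almost surely, therefore, every finite prefix labeled by $f^\star$ agrees with a member of $\mathcal C$.

There are countably many ways to form a position from the sequence, and each uses finitely many points. Almost surely, for each such position that is not good, some tuple of later points labeled by $f^\star$ is forbidden.

If none of these positions were good, the adversary could always present a star for which the strategy picks a pattern agreeing with $f^\star$. The player would never win, which is a contradiction. A good position thus exists almost surely, and the claim follows by taking $T$ large. ∎

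### C.2 Learning from a Good Position

We run the selective sampler of Cohn et al. (1994), and denoise each requested label with further points from the same region. The leave-one-out count below is the usual one for star numbers (see Hanneke, 2016).

For a labeled sequence $S$, let $D(S)$ be the set of $x$ for which appending $(x,0)$ and appending $(x,1)$ both give admissible sequences. Let $h_S(x)=1$ exactly when appending $(x,1)$ does.

Set $M=\lceil\exp(n^{0.1})\rceil$ and $\ell=\lceil n^{0.2}\rceil$. Start with $S$ empty and process new points $X_1,\dots,X_M$:

1. If $X_i\notin D(S)$, append $(X_i,h_S(X_i))$.
2. Otherwise, draw $\ell-1$ more points from $D(S)$ by rejection sampling, and request all $\ell$ labels. Among the admissible labelings of these $\ell$ points, choose uniformly one that is closest to the observed labels in Hamming distance. Append $X_i$ with its label in that labeling.

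Return $h_S$. Abort if no admissible labeling exists or if more than $n^{0.4}$ labels would be used. Rejection sampling halts almost surely, since $X_i$ almost surely does not fall in a null set determined by the past.

Suppose the position is good, and let $S_i^\star$ be $X_1,\dots,X_i$ labeled by $f^\star$. This sequence is almost surely admissible. Hence $h_{S_{i-1}^\star}(X_i)=f^\star(X_i)$ whenever $X_i\notin D(S^\star_{i-1})$. By (i) and exchangeability,
$$\Pr\big(X_i\in D(S^\star_{i-1})\big)\le k/i.\tag{4}$$

In Step 2, the $\ell$ points are conditionally i.i.d., and their labeling by $f^\star$ is almost surely admissible. Consider a labeling that differs from it in $j$ places. By Hoeffding's inequality, it fits the observed labels at least as well with probability at most $e^{-\gamma^2j/2}$.

By (ii) and a union bound, the chosen labeling has $O(k\gamma^{-2}\ln\ell)$ mistakes in expectation. By symmetry, it mislabels $X_i$ with probability $O(k\gamma^{-2}\ell^{-1}\ln\ell)$. Summing over the time of the first mistake and using (4), any mistake occurs with probability
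$$O\big(k^2\gamma^{-2}\ell^{-1}\ln\ell\,\ln M\big)=o(1).$$

In a run without mistakes, the number of labels is $\ell\sum_i\mathbf 1\{X_i\in D(S_{i-1}^\star)\}$. This variable has mean $O(kn^{0.3})$ by (4). Also by (4), $\mathbb E\operatorname{exc}(h_{S_M^\star})\le k/(M+1)$. By Markov's inequality, with probability $1-o(1)$ the run does not abort and has excess error at most $M^{-1/2}$. This holds uniformly over good positions with $k\le T+3$.

### C.3 The Learner

Let $T_n\to\infty$ so slowly that at most $n^{0.1}$ positions with at most $T_n$ moves can be formed from $T_n$ points. Draw $T_n$ points and run the procedure above for each such position. Repeat this independently $\lceil n^{0.1}\rceil$ times. In total, this uses at most $2n^{0.6}$ labels and produces at most $2n^{0.2}$ classifiers.

For large $n$, Lemma 10 and Section C.2 show that each repetition produces a classifier with excess error at most $M^{-1/2}$ with probability at least $1/3$. The least excess error in the list therefore has expectation $\operatorname{se}(n)$. Applying Lemma 6 completes the proof. ∎

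## Appendix D: Proof of Theorem 4

Let $\varepsilon_p(m)$ be the expected excess error of $A_p$ on $m$ examples.

**Lemma 11.** *Suppose that $P$ has bounded noise and $\kappa(P)<\lambda$. With probability $1-\operatorname{se}(m)$, Algorithm 1 uses at most $\lambda m+o(m)$ labels. The least excess error in its output has expectation at most $2\varepsilon_p(m)+\operatorname{se}(m)$.*

*Proof.* Constants here may depend on $P$ and $\lambda$. Choose a finite set $F$ of atoms with $P(F)>1-\lambda$, and let $p$ be their least mass.

By the VC inequality for singletons, with probability $1-\operatorname{se}(m)$ all frequencies in Step 1 are within $m^{-1/4}$ of the true masses. For large $m$, the set $F$ then has frequency at least $1-\lambda$. It follows that:

- $|S|\le|F|$, and so $a\ge1/(10|F|)$;
- $S$ lies in the fixed finite set of atoms with mass at least $p/2$;
- $P(X\notin S)\le\lambda+|F|m^{-1/4}$.

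By Hoeffding's inequality, the following also hold with probability $1-\operatorname{se}(m)$. Step 2 does not abort, Steps 2 and 3 use at most $\lambda m+o(m)$ labels, and every $x\in S$ satisfies
$$N_x\ge mp/4,\qquad|\hat\eta(x)-\eta(x)|\le\tfrac12m^{-1/2+a}.$$

Let $\mathcal D$ denote everything observed in Steps 1–3. Let $Z$ be the conditional expected excess error, given $\mathcal D$, of $A_p$ on the sample of Step 3 with its *actual* labels. Then $\mathbb EZ=\varepsilon_p(m)$. Fix $\mathcal D$ satisfying all the properties above.

The actual numbers of positive labels at the points $x\in S$ are independent $\operatorname{Bin}(N_x,\eta(x))$ variables. Given these counts, the labels are arranged uniformly, exactly as in Step 4. All counts lie in their windows with probability $1-o(1)$.

Excess errors are nonnegative, so Markov's inequality applies. For large $m$, with probability at least $1/4$, the actual counts lie in their windows and $A_p$ has excess error at most $2Z$.

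We now compare the actual counts with those of Step 4. If $0<\eta(x)<1$, every binomial probability is $O(m^{-1/2})$, while Step 4 gives each integer in the window probability at least $m^{-1/2-a}/9$. If $\eta(x)\in\{0,1\}$, Step 4 picks the only possible count with probability at least $1/3$. Every vector of counts in the windows is therefore at least $\Omega(m^{-a|S|})=\Omega(m^{-1/10})$ times as likely in Step 4 as in the actual sample.

Each repetition thus has excess error at most $2Z$ with probability $\Omega(m^{-1/10})$. All $\lceil m^{1/5}\rceil$ repetitions fail with probability $\operatorname{se}(m)$. Averaging over $\mathcal D$ proves the lemma. ∎

For the first claim of the theorem, run Algorithm 1 with $\lambda=(\kappa+r)/2$ and $m=\lceil n/r\rceil$, and apply Lemma 6 to its output. Since $\lambda<r$, the budget $n$ suffices with probability $1-\operatorname{se}(n)$. The expected excess error is at most
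$$4\varepsilon_p(\lceil n/r\rceil)+\operatorname{se}(n).$$
Let $\Lambda\ge\Lambda_{A_p}(\cdot,P)$ be nontrivial, and let $n\ge r\Lambda(\varepsilon)$. The first term is at most $4\varepsilon$. By nontriviality, the second is at most $\varepsilon$ when $\varepsilon$ is small. Hence $\Lambda_A(5\varepsilon,P)\le\lceil r\Lambda(\varepsilon)\rceil$.

For the second claim, run Algorithm 1 for each integer $1\le k\le\ln n$, with $m=kn$, $\lambda=2^{-k-2}/k$, and a cap of $2^{-k-1}n$ labels. Apply Lemma 6 to the union of the outputs. For large $n$, this union has at most $n^{0.3}$ members, and at most $n$ labels are used.

If $\kappa(P)=0$, Lemma 11 applies to every fixed $k$. The expected excess error is then at most $4\varepsilon_p(kn)+\operatorname{se}(n)$. The argument above gives ratio $1/k$ with $c=5$ for every $k$, and hence ratio 0. ∎

## Appendix E: Proof of Proposition 5

Let $h$ be the decoded classifier of Section B.3. Let $\hat h$ minimize the empirical error $\widehat{\operatorname{er}}$ over $\mathcal C$ on all $m$ examples. Replace $h$ by $\hat h$ whenever
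$$\widehat{\operatorname{er}}(h)>\widehat{\operatorname{er}}(\hat h)+m^{-1/2}.$$
As before, return $h_{\rm bad}$ instead with probability $\exp(-\ln^3m)$. Apart from this event, the output minimizes the empirical error to within $m^{-1/2}$. Uniform convergence gives the worst-case bound $O(\sqrt{d/m})$.

It remains to show that the replacement does no harm on $\mathcal P$. Every $P\in\mathcal P$ has Tsybakov noise with exponent 1 and a common constant, so $P(g\ne f^\star)=O(\operatorname{exc}(g)^{1/2})$ for all $g$.

We use the relative VC inequality (Boucheron et al., 2005, Section 5.1). For a class of sets of VC dimension $O(d)$, with probability at least $1-e^{-s}$, every set $E$ in the class has empirical frequency within $O(\sqrt{P(E)\Delta}+\Delta)$ of $P(E)$, where $\Delta=(d\ln m+s)/m$.

Apply it with $s=m^{1/10}$ to the sets $\{g\ne f^\star,\,Y=f^\star\}$ and $\{g\ne f^\star,\,Y\ne f^\star\}$. By Young's inequality, there is a constant $C$ such that, with probability at least $1-\exp(-m^{1/10})$, all $g\in\mathcal C$ satisfy
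$$\big|\widehat{\operatorname{er}}(g)-\widehat{\operatorname{er}}(f^\star)-\operatorname{exc}(g)\big|\le\tfrac12\operatorname{exc}(g)+Cm^{-3/5}.$$

Almost surely, some member of $\mathcal C$ agrees with $f^\star$ on the sample. On the event above, therefore, $\operatorname{exc}(\hat h)\le2Cm^{-3/5}$. If the replacement occurs, then
$$\tfrac32\operatorname{exc}(h)+2Cm^{-3/5}>m^{-1/2},$$
which gives $\operatorname{exc}(h)>\operatorname{exc}(\hat h)$ for large $m$.

The replacement thus increases the expected excess error by at most $\exp(-m^{1/10})$, which is negligible for $m\ge m_t$. Lemma 8 continues to hold, and the rest of the proof of Theorem 2 is unchanged. ∎
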